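# High breakdown point estimators for functions of independent components with arbitrary missing patterns

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $y$ be a known function of $d$ independent components with unspecified distributions. Each subject reveals some of the components, in an arbitrary pattern independent of their values, and each component is seen at least $m$ times. Estimators of the distribution of $y$ that recombine subjects with fixed nonnegative weights propagate outliers: for some patterns, $O(m/\log d)$ atypical subjects break down their median. We show that this can be avoided. For every $\alpha\in(0,1]$ and $m\ge C_\alpha\log(2d)$, we construct an estimator whose error at any point, when an adversary replaces $k$ subjects, is at most $2(1+\alpha)k/m+O_P((\alpha m)^{-1/2})$. The bound is uniform in $d$, the pattern, the function and the distributions, and its order is minimax. The estimated median resists any number of outliers below $m/(2+2\alpha)$. Under conditions on the regression fit, we also bound the effect of outliers independently of $d$ when the components are regression errors.

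**KEYWORDS** Breakdown point; convolution estimators; minimax rate; non-monotone missing data; propagation of outliers; quantiles.

**MATHEMATICS SUBJECT CLASSIFICATION** 62G35; 62D10

## 1. Introduction

Many quantities recorded in surveys and follow-up studies are built from several items. Examples are a total income, a questionnaire score, or the largest of a series of measurements. When items are missing in no particular order, few subjects, or none, provide the quantity itself. Its distribution must then be reconstructed from pieces that belong to different subjects.

This is dangerous in the presence of outliers, because an atypical subject spoils every reconstructed response to which it lends a piece. Our aim is to decide whether the resulting loss of robustness is inherent to missing data.

Suppose that $y=H(u_1,\dots,u_d)$, where $H$ is known and the $u_j$ are independent. Suppose also that missingness does not depend on their values and that each $u_j$ is observed in at least $m$ of the $n$ subjects. In applications the $u_j$ are typically regression errors. We want to estimate the distribution function $F_0$ of $y$ when $k$ subjects are outliers.

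Sued and Yohai (2013), hereafter SY, studied the case $y=g(\mathbf x,\boldsymbol\beta_0)+u$, where $\mathbf x$ is always observed and $y$ is observed $m$ times. They added every residual to every predicted value. If $s$ of the outliers have an observed response, the spoiled pseudo-responses have mass $1-(1-s/m)(1-k/n)$. Statti, Sued and Yohai (2017), hereafter SSY, kept the observed responses and used the convolution only for the missing ones, as Chambers and Dunstan (1986) did in survey sampling. The spoiled mass becomes

$$1-\Big(1-\frac sm\Big)\Big(1-\frac{k-s}{n}\Big)\le\frac km. \tag{1}$$

Thus, as long as the regression fit resists, an outlier does no more harm than in a complete sample of size $m$.

Inequality (1) relies on the two patterns being nested. For general patterns, the natural estimator combines all the observed values of all the components (see Kuntz, Crucinio and Johansen 2022). We show that $O(m/d)$ outliers can break down its median. For some patterns, no fixed nonnegative weights on the pseudo-responses raise this number above order $m/\log d$. The phenomenon resembles the propagation of cellwise outliers described by Alqallaf et al. (2009), although here it is produced by the estimator.

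Other work on incomplete multivariate data with outliers concerns particular parameters. Danilov, Yohai and Zamar (2012) estimate location and scatter in elliptical models, and Ma et al. (2024) obtain minimax bounds for means. The closest result is that of Hu and Reingold (2021). For arbitrary patterns with $m\gtrsim\log d$, and without assuming independence, they estimate the mean of an isotropic sub-Gaussian vector with a contamination error of order $(k/m)\sqrt{\log(m/k)}$. They also explain why merging subjects does not reduce the problem to complete data. Their method uses the linearity of the mean and does not give the distribution of $y$. For complete samples, Chaudhuri et al. (2024) reduce the sensitivity of U-statistics by reweighting.

We propose an estimator that comes close to (1) for every pattern and every $H$, with no conditions on the distributions of the components. Given $\alpha\in(0,1]$, and provided $m\ge C_\alpha\log(2d)$, it has the following properties.

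- On clean data its bias is at most $1/m$, and its fluctuations at each point are sub-Gaussian of order $(\alpha m)^{-1/2}$.
- Replacing one subject changes it by at most $2(1+\alpha)/m$.
- If $k\le\alpha m/32$ outliers occupy positions chosen independently of the data, they add at most $(1+\alpha)k/m$ to the error bound.
- Any $k$ outliers send a mass of at most $(1+\alpha)k/m$ to each of $\pm\infty$.

We know of no earlier estimator of $F_0$ with dimension-free guarantees of this kind. The construction lets the subjects modify the function to be integrated, by small steps that preserve its integral on average, until the function is nearly constant.

The estimator is defined in Sec. 2, and its error is studied in Sec. 3. Sec. 4 treats the breakdown point and gives lower bounds. Covariates and estimated regression coefficients are introduced in Sec. 5, and Sec. 6 discusses what remains open. The proofs are collected in the Supplementary material, which follows Sec. 6.

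## 2. Estimating the distribution of $y$

Let $\mathbf u_i=(u_{i1},\dots,u_{id})$, $1\le i\le n$, take values in a product $\mathcal U$ of measurable spaces, and let $H:\mathcal U\to\mathbb R$ be measurable. Put $a_{ij}=1$ if $u_{ij}$ is observed and $a_{ij}=0$ otherwise. We make the following assumptions.

**A0.** The $\mathbf u_i$ are i.i.d. with distribution $K_0=K_1\otimes\dots\otimes K_d$, and are independent of the indicators $(a_{ij})$.

**A1.** $\sum_i a_{ij}\ge m$ for every $j$.

Until Sec. 5 we condition on the indicators and regard them as fixed. A *pseudo-response* is a value $H(u_{i_11},\dots,u_{i_dd})$ with $a_{i_jj}=1$ for all $j$. The *convolution estimator* $\widetilde F_n$ is the empirical distribution of all the pseudo-responses.

We first estimate $\theta(f)=\int f\,dK_0$ for a measurable $f:\mathcal U\to[0,1]$. Fix $\alpha\in(0,1]$ and any point $\mathbf z^0\in\mathcal U$, and set

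$$c=\frac{\alpha}{16},\qquad h=\frac{c^2}{2},\qquad N=\Big\lceil \frac{16}{c^4}\log\frac{dm}{c}\Big\rceil,\qquad \lambda=Nch(1-4c). \tag{2}$$

**A2.** $m\ge12N$.

Assumption A2 holds whenever $m\ge C_\alpha\log(2d)$, for a constant $C_\alpha$ depending only on $\alpha$. We use the odd, increasing and bounded score function

$$\psi(w)=-\operatorname{sign}(w)\log\big(1-h+he^{-|w|}\big).$$

The estimator is computed in three steps.

*Forming the donors.* Assign the subjects independently to disjoint groups $1,\dots,N$. A subject enters each group with probability $q=c/m$, and enters none with probability $1-Nq$. Let $D_s$ be the set of components observed in at least one member of group $s$. For $j\in D_s$, let $X_{sj}$ be the value of $u_{ij}$ for the first such member. Given $\mathbf z\in\mathcal U$, write $\mathbf z^{(s)}$ for the vector obtained by replacing $z_j$ with $X_{sj}$ for all $j\in D_s$.

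*Flattening the function.* Put $V_0=f$ and, for $1\le s\le N$,

$$V_s(\mathbf z)=V_{s-1}(\mathbf z)+\frac1\lambda\,\psi\Big(\lambda\big\{V_{s-1}(\mathbf z^{(s)})-V_{s-1}(\mathbf z)\big\}\Big). \tag{3}$$

*Averaging.* With $\mathrm E^*$ denoting expectation over the random groups only, define

$$\widehat\theta_n(f)=\mathrm E^*[V_N(\mathbf z^0)],\qquad \widehat F_n(t)=\widehat\theta_n\big(I_{\{H\le t\}}\big). \tag{4}$$

Since $0\le\psi'\le1$, the map $f\mapsto\widehat\theta_n(f)$ is monotone and leaves constants unchanged. It uses $f$ at finitely many points. Hence $\widehat F_n$ is a discrete distribution function.

The random grouping is a form of the hashing step of Hu and Reingold (2021), and the new ingredient is (3). Because $\psi$ is bounded, each donor has a small effect. Because $\psi$ is odd, and $(\mathbf Z,\mathbf Z^{(s)})$ is exchangeable when $\mathbf Z\sim K_0$, the truncation introduces no bias in $\int V_s\,dK_0$. This use of antisymmetry goes back to Stein (1986).

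The difficulty is to show that $V_N$ is almost constant, even at a point $\mathbf z^0$ outside the support of $K_0$. It must become so although the steps that involve a given component may have total length only slightly larger than one. A guiding analogy is the finite extinction time of the total variation flow (Andreu et al. 2002).

**Remark 1.** For one draw of the groups, $V_N(\mathbf z^0)$ requires $2^N$ evaluations of $f$. Replacing $\mathrm E^*$ by an average of $m$ draws adds a mean absolute error of at most $m^{-1/2}$. For fixed $\alpha$ the cost is therefore polynomial in $n$ and $d$. With the constants in (2), however, the degree is far too large for practical use.

## 3. Finite sample properties

A *$k$-contamination* of the sample is obtained by giving arbitrary values to at most $k$ subjects. Both the subjects and the values may depend on the whole sample. As in SSY, the indicators are left unchanged. A star marks an estimator computed from the contaminated sample.

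**Theorem 1.** *Assume A0–A2 and let $f:\mathcal U\to[0,1]$ be measurable.*

*(a) We have $|\mathrm E\,\widehat\theta_n(f)-\theta(f)|\le1/m$ and, for every $x>0$,*

$$\mathrm P\Big(|\widehat\theta_n(f)-\theta(f)|>\frac1m+16\sqrt{\frac{x}{\alpha m}}\Big)\le2e^{-x}.$$

*(b) For every sample and every $k$-contamination of it,*

$$|\widehat\theta_n^{\,*}(f)-\widehat\theta_n(f)|\le 2(1+\alpha)\frac km.$$

The estimator does not depend on $k$. The next theorem concerns the whole distribution function. For $0<\xi<1$, let

$$r(\xi)=18\sqrt{\frac{\log(4m/\xi)}{\alpha m}}.$$

**Theorem 2.** *Assume A0–A2.*

*(a) With probability at least $1-\xi$, for all $k$ and all $k$-contaminations,*

$$\sup_t|\widehat F_n^*(t)-F_0(t)|\le2(1+\alpha)\frac km+r(\xi).$$

*(b) Let $O$ be a fixed set of $k\le\alpha m/32$ subjects. With probability at least $1-\xi$, whatever values are given to the subjects in $O$,*

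$$\sup_t|\widehat F_n^*(t)-F_0(t)|\le(1+\alpha)\frac km+r(\xi).$$

Part (b) applies to the gross error model by conditioning on the positions of the outliers.

SSY found that their gain in robustness costs some efficiency with respect to the full convolution. That cost can be removed here. Put $r=r(1/m)$ and

$$\overline F_n(t)=\operatorname{median}\{\widehat F_n(t)-2r,\ \widetilde F_n(t),\ \widehat F_n(t)+2r\}.$$

**Corollary 1.** *Under A0–A2, $\overline F_n$ is a distribution function, and $\sup_t|\overline F_n(t)-\widehat F_n(t)|\le2r$ for every sample, contaminated or not. On clean data, $\overline F_n=\widetilde F_n$ with probability at least $1-2/m$.*

In particular, as $m\to\infty$ on clean data, every functional of $\overline F_n$ has the same limit distribution as that functional of $\widetilde F_n$.

## 4. Breakdown point

Following Donoho and Huber (1983), let $k^*$ be the smallest $k$ for which an estimator is unbounded over the $k$-contaminations of a given sample. We compare $k^*$ with $m$. The $p$-quantile of $F$ is $T_p(F)=\inf\{t:F(t)\ge p\}$.

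**Theorem 3.** *Assume A2. For every sample there is $M<\infty$ such that all $k$-contaminations satisfy*

$$\max\{\widehat F_n^*(-M),\,1-\widehat F_n^*(M)\}\le(1+\alpha)\frac km.$$

*Consequently $T_p(\widehat F_n)$ has $k^*\ge\min(p,1-p)\,m/(1+\alpha)$.*

For $p<1/2$, the same bound follows for the $p$-trimmed mean and for the explosion of the range $T_{1-p}-T_p$. The next theorem shows how close these results are to optimal, and that fixed weights cannot achieve them.

**Theorem 4.** *Let $\mathcal U=\mathbb R^d$ and $H(\mathbf u)=u_1+\dots+u_d$. In (a)–(c), consider any pattern in which the first component is observed exactly $m\ge2$ times, and let $k\le m$.*

*(a) For every estimator of $F_0(0)$, the supremum of the mean absolute error over product distributions and $k$-contaminations is at least $c_0(k/m+m^{-1/2})$, where $c_0>0$ is universal.*

*(b) Suppose that an estimator of $F_0(0)$ has mean absolute error at most $r_0$ on clean data, for all product distributions. Then, for some such distribution, contaminating a fixed set of at most $k$ subjects produces an error of at least $k/m-r_0-2\sqrt{(\log m)/m}$.*

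*(c) Suppose that a location estimator increases by $b$ whenever $b$ is added to all the observed values of the first component. Then $k^*\le\lceil m/2\rceil$.*

*(d) Let $d=2^\ell-1$ and let $n$ be a multiple of $2^\ell$. There is a pattern in which each component is observed $m=n/2$ times and the following holds. If a distribution on the pseudo-responses has nonnegative weights that do not depend on the observed values, then its median has*

$$k^*\le\lceil 2m/\log_2(d+1)\rceil.$$

*The median of $\widetilde F_n$ has $k^*\le2m/(d+1)$.*

**Remark 2.** Let $m$ be the smallest number of observations of a component. By (a) and Theorem 1 with $\alpha=1$, the minimax error is of exact order $k/m+m^{-1/2}$ for every pattern satisfying A2. This is the order for a complete sample of size $m$. By (b) and (c), the constants in Theorem 2(b), and in Theorem 3 for the median, are within a factor $1+\alpha$ of the limits for consistent and for equivariant estimators, respectively.

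## 5. Covariates and estimated regression coefficients

We now allow the items to depend on covariates and on each other. Let $\mathbf x$ be always observed, let $y=H(y_1,\dots,y_d)$, and assume that

$$y_j=g_j(\mathbf x,y_1,\dots,y_{j-1},\boldsymbol\beta_0)+u_j,\qquad1\le j\le d. \tag{5}$$

Put $a_j=1$ when $y_j$ and the items on which $g_j$ depends are observed. Subjects are i.i.d. The errors $u_j$ are independent of each other, and $\mathbf u$ is independent of $(\mathbf x,\mathbf a)$. Missingness may depend on $\mathbf x$ in any way. For $d=1$ this is the model of SY and SSY.

For a parameter value $\mathbf b$, let $\mathbf r(\mathbf b)$ be the vector of residuals in (5). Let $H_{\mathbf b}(\mathbf x,\mathbf z)$ be the value of $y$ obtained by solving (5) with parameter $\mathbf b$ and errors $\mathbf z$. Thus $H_{\mathbf b}(\mathbf x,\mathbf r(\mathbf b))=y$ for all $\mathbf b$. Let $\mathcal C$ be the set of complete subjects, let $Y_i$ be the response of subject $i$, and let $\widehat\theta_{n,\mathbf b}$ be (4) computed from the available residuals. Keeping the complete subjects, as SSY do, we define

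$$\widehat F_{n,\mathbf b}(t)=\frac1n\sum_{i\in\mathcal C}I_{\{Y_i\le t\}}+\frac1n\sum_{i\notin\mathcal C}\widehat\theta_{n,\mathbf b}\big(I_{\{H_{\mathbf b}(\mathbf x_i,\cdot)\le t\}}\big).$$

We measure the quality of $\mathbf b$ by

$$\rho(\mathbf b)=\inf_K\ \mathrm E\big[d_{TV}\{\mathcal L(\mathbf r(\mathbf b)\mid\mathbf x),K\}\big],$$

where $d_{TV}$ is the total variation distance and $K$ ranges over product distributions. Note that $\rho(\boldsymbol\beta_0)=0$.

**Theorem 5.** *Assume model (5) and A2.*

*(a) Let $H$ and the $g_j$ be continuous. Fix the sample and a set $O$ of $k$ subjects, of which $s$ have some available residual. Let $n'$ be the number of incomplete subjects outside $O$. Suppose that $\widehat{\boldsymbol\beta}$ stays in a compact set when the subjects in $O$ are given arbitrary values. Then there is $M<\infty$ such that, for all those values, $F=\widehat F^*_{n,\widehat{\boldsymbol\beta}}$ satisfies*

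$$\max\{F(-M),1-F(M)\}\le\frac kn+(1+\alpha)\frac sm\,\frac{n'}n. \tag{6}$$

*(b) Suppose that $m\le n\min_j\mathrm P(a_j=1)/2$. For every $\mathbf b$, every $t$ and every $k$-contamination,*

$$\mathrm E\,|\widehat F^*_{n,\mathbf b}(t)-F_0(t)|\le6\,\frac{k+n\rho(\mathbf b)}m+\frac{15}{\sqrt{\alpha m}}.$$

When $d=1$ and $m$ is the number of observed responses, the right side of (6) with $\alpha=0$ equals the left side of (1). Thus (a) extends the count behind Theorem 4 of SSY to all dimensions and patterns, up to the factor $1+\alpha$.

Part (b) applies to any regression estimator computed from an independent sample. In linear models with regular errors, the fit can be chosen so that the contamination term remains free of $d$. We use the following assumption.

**A3.** $g_j=\boldsymbol\beta_{0j}^{\mathrm t}\mathbf x$, and there are $\eta,L>0$ such that $\|\mathbf x\|\le L$ and, for all $j$:

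- $\mathrm P(a_j=1)\ge\eta$, and the eigenvalues of $\mathrm E[a_j\mathbf x\mathbf x^{\mathrm t}]$ are at least $\eta$;
- $\mathrm E\,e^{vu_j}\le e^{L^2v^2/2}$ for all real $v$;
- $u_j$ has an absolutely continuous density with Fisher information at most $L^2$.

**Theorem 6.** *Assume model (5) and A3. Take $\alpha=1$ and $m=\lfloor\eta n/2\rfloor$, assume A2, and let $0<\varepsilon\le1/2$. Consider two independent samples of size $n$, each contaminated separately in at most $\varepsilon n$ subjects. There is an estimator $\widehat{\boldsymbol\beta}$, based on the first sample and on $(\varepsilon,\eta,L)$, for which the estimator computed from the second sample satisfies*

$$\sup_t\mathrm E\,|\widehat F^*_{n,\widehat{\boldsymbol\beta}}(t)-F_0(t)|\le C\Big(\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt{d/n}\Big),$$

*where $C$ depends only on $\eta$ and $L$.*

## 6. Conclusions

For independent components with missingness independent of their values, propagation of outliers is a defect of the usual estimators and can be removed. Once $m\ge C\log(2d)$, a sample in which each component appears $m$ times supports estimation of $F_0(t)$ with the same order of error and of sensitivity as $m$ complete observations. The breakdown point of the median can be brought arbitrarily close to its complete-data value, at the price of a larger $C$.

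We do not know whether the factor 2 in Theorem 2(a) can be removed, or whether the bound in Theorem 6 is optimal. Missingness that depends on the errors is not covered. The constants were chosen to keep the proofs short, and a version suited to numerical work remains to be developed.

## Supplementary material

### S1. The effect of a set of subjects

Put $\delta=-\lambda^{-1}\log(1-h)$. By (2),

$$Nq\delta\le\frac1{m(1-h)(1-4c)}\le\frac{1+\alpha}m. \tag{7}$$

For a set $O$ of subjects, define $\widehat\theta_n^{\,O}$ and $\widehat F_n^O$ as in (4), but with $D_s$ replaced by $\emptyset$ whenever group $s$ meets $O$. Those steps of (3) are then skipped, so these estimators do not depend on the data of the subjects in $O$.

**Lemma 1.** *Skipping one step of (3) changes $V_N$ by at most $\delta$. For every sample, $|\widehat\theta_n(f)-\widehat\theta_n^{\,O}(f)|\le(1+\alpha)\#O/m$.*

*Proof.* The map $V_{s-1}\mapsto V_s$ is monotone and commutes with the addition of constants, so it does not increase distances in the supremum norm. Also $|V_s-V_{s-1}|\le\delta$. This gives the first claim. The expected number of groups meeting $O$ is at most $Nq\,\#O$, and (7) gives the second. ∎

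### S2. The recursion becomes constant

**Lemma 2.** *Let $0<h\le1/4$, $2h<\pi\le1$ and $0<\lambda\le Nh(\pi-2h)$. Let $D_1,\dots,D_N$ be random subsets of $\{1,\dots,d\}$ such that*

$$\mathrm P(j\in D_s\mid D_1,\dots,D_{s-1})\ge\pi\quad\text{for all }j,s.$$

*Let $\mathbf X_1,\dots,\mathbf X_N$ be i.i.d. with distribution $K_0$ and independent of these sets. Then, for $f:\mathcal U\to[0,1]$ and every $\mathbf z^0$, recursion (3) satisfies*

$$|\mathrm E\,V_N(\mathbf z^0)-\theta(f)|\le\frac{4dN}\lambda\exp\Big\{\frac{\lambda-Nh(\pi-2h)}2\Big\}.$$

*Proof.* Let $\mathbf Z\sim K_0$ be independent of everything else, and let $\mathrm E_{\mathbf Z}$ integrate over $\mathbf Z$ only. Given the sets and $\mathbf X_1,\dots,\mathbf X_{s-1}$, the pair $(\mathbf Z,\mathbf Z^{(s)})$ is exchangeable, because $K_0$ is a product. Since $\psi$ is odd,

$$\mathrm E\,V_N(\mathbf Z)=\theta(f). \tag{8}$$

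Define

$$W_s=e^{\lambda V_s},\quad A_s=\mathrm E_{\mathbf Z}W_s(\mathbf Z),\quad B_s=\mathrm E_{\mathbf Z}[1/W_s(\mathbf Z)],\quad\Psi_s=A_sB_s-1\ge0,$$

and put $\kappa=1-h(\pi-2h)$. Recursion (3) reads $W_s(\mathbf z)=\mathcal M(W_{s-1}(\mathbf z),W_{s-1}(\mathbf z^{(s)}))$, where

$$\mathcal M(w,w')=\begin{cases}(1-h)w+hw'&\text{if }w'\le w,\\ \{(1-h)/w+h/w'\}^{-1}&\text{if }w'\ge w.\end{cases}$$

A harmonic mean does not exceed the arithmetic mean, so

$$\mathcal M(w,w')\le(1-h)w+hw',\qquad 1/\mathcal M(w,w')=\mathcal M(1/w,1/w'). \tag{9}$$

*Step 1: the change in $A_sB_s$.* For $w\ge w'$ put $\bar w=(1-h)w+hw'$. Then

$$\mathcal M(w,w')-w=-h(w-w'),\qquad\mathcal M(w',w)-w'=h(w-w')\,w'/\bar w.$$

Let $\Gamma(w,w')=(w-w')^2/\bar w$, extended symmetrically to $w<w'$. The two increments add up to $-h(1-h)\Gamma(w,w')$. Their squares, divided by $w$ and $w'$ respectively, add up to at most $2h^2\Gamma(w,w')$, because $w'\le\bar w\le w$.

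Condition on the sets and on $\mathbf X_1,\dots,\mathbf X_{s-1}$, and write $\mathrm E'$ for the conditional expectation. Abbreviate $A=A_{s-1}$, $B=B_{s-1}$, $W=W_{s-1}(\mathbf Z)$ and $W'=W_{s-1}(\mathbf Z^{(s)})$, and put

$$\mathcal E_+=\tfrac12\mathrm E'\,\Gamma(W,W'),\qquad\mathcal E_-=\tfrac12\mathrm E'\,\Gamma(1/W,1/W').$$

Exchangeability and the Cauchy–Schwarz inequality give

$$\mathrm E'[A_s-A]=-h(1-h)\mathcal E_+,\qquad \mathrm E'[(A_s-A)^2]\le A\,\mathrm E'\frac{\{\mathcal M(W,W')-W\}^2}{W}\le2h^2A\,\mathcal E_+. \tag{10}$$

By (9), the same relations hold for $B_s$, $B$ and $\mathcal E_-$. Hence

$$\mathrm E'[(A_s-A)(B_s-B)]\le2h^2\sqrt{AB\,\mathcal E_+\mathcal E_-}\le h^2(B\mathcal E_++A\mathcal E_-),$$

and therefore

$$\mathrm E'\Psi_s\le\Psi_{s-1}-h(1-2h)(B\mathcal E_++A\mathcal E_-). \tag{11}$$

*Step 2: a contraction free of $d$.* Let $\varphi=\sum_J\varphi_J$ be the Hoeffding decomposition of $\varphi\in L^2(K_0)$ into orthogonal terms indexed by $J\subset\{1,\dots,d\}$ (see Efron and Stein 1981). For fixed $D_s$,

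$$\tfrac12\mathrm E\{\varphi(\mathbf Z)-\varphi(\mathbf Z^{(s)})\}^2=\sum_{J\cap D_s\ne\emptyset}\|\varphi_J\|^2.$$

Given the first $s-1$ steps, each nonempty $J$ meets $D_s$ with probability at least $\pi$. The conditional mean of the right side is thus at least $\pi\operatorname{Var}\varphi(\mathbf Z)$. Moreover,

$$\Gamma(w,w')\ge\Delta(w,w'):=\frac{(w-w')^2}{w+w'}=2\int_0^\infty\big(we^{-vw}-w'e^{-vw'}\big)^2dv.$$

Apply the variance bound to $\varphi=W_{s-1}e^{-vW_{s-1}}$, integrate over $v$, and do the same with $1/W_{s-1}$. Given the first $s-1$ steps, the conditional mean of $B\mathcal E_++A\mathcal E_-$ is then at least

$$\frac\pi2\,\mathrm E\Big[\frac{\Delta(w_1,w_2)}{w_3}+w_3\,\Delta\Big(\frac1{w_1},\frac1{w_2}\Big)\Big], \tag{12}$$

where $w_1,w_2,w_3$ are independent copies of $W$, with the function $W_{s-1}$ held fixed. In the same notation, $\Psi_{s-1}=\frac12\mathrm E[(w_1-w_2)^2/(w_1w_2)]$.

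Put $\Pi=(w_1-w_2)(w_2-w_3)(w_3-w_1)$. Direct computation gives

$$\frac{\Delta(w_1,w_2)}{w_3}+w_3\,\Delta\Big(\frac1{w_1},\frac1{w_2}\Big)-\frac{(w_1-w_2)^2}{w_1w_2}=-\frac{\Pi}{w_1w_2w_3}\cdot\frac{w_1-w_2}{w_1+w_2}.$$

The sum of the right side over the three cyclic permutations of the indices is

$$\frac{\Pi^2}{w_1w_2w_3(w_1+w_2)(w_2+w_3)(w_3+w_1)}\ge0.$$

So (12) is at least $\pi\Psi_{s-1}$. Since $1-h\pi(1-2h)\le\kappa$ and $\Psi_0\le e^\lambda$, inequality (11) yields

$$\mathrm E\,\Psi_s\le e^\lambda\kappa^s. \tag{13}$$

*Step 3: the starting point is forgotten.* Put $R_s=B_sW_s$. From $e^x\ge1+x$ we get

$$\lambda\{V_N(\mathbf z^0)-\mathrm E_{\mathbf Z}V_N(\mathbf Z)\}\le R_N(\mathbf z^0)-1. \tag{14}$$

The variable $R=R_s(\mathbf Z)$ satisfies $\mathrm E_{\mathbf Z}[1/R]=1$, $\mathrm E_{\mathbf Z}R=1+\Psi_s$ and $\mathrm E_{\mathbf Z}[(R-1)^2/R]=\Psi_s$. By the Cauchy–Schwarz inequality,

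$$\mathrm E_{\mathbf Z}|1/R-1|\le\sqrt{\Psi_s},\qquad\mathrm E_{\mathbf Z}|R-1|\le\Psi_s+\sqrt{\Psi_s}. \tag{15}$$

Let $\nu_s=B_s/B_{s-1}$. The bound on $\psi$ gives $\nu_s\le1/(1-h)$, and (10) for $B_s$ gives $\mathrm E'\nu_s\le1$. By (9),

$$\nu_s-1\le h\,\mathrm E_{\mathbf Z}[1/R_{s-1}(\mathbf Z^{(s)})-1],$$

so $\mathrm E'(\nu_s-1)_+\le h\sqrt{\Psi_{s-1}}$. Again by (9), for every $\mathbf z$,

$$(R_s(\mathbf z)-1)_+\le(1-h)\nu_s(R_{s-1}(\mathbf z)-1)_++\frac h{1-h}(R_{s-1}(\mathbf z^{(s)})-1)_++(\nu_s-1)_+. \tag{16}$$

For $U\subset\{1,\dots,d\}$, let $\mathbf Z^U$ agree with $\mathbf z^0$ on $U$ and with $\mathbf Z$ elsewhere. Define

$$G_s(U)=\mathrm E[(R_s(\mathbf Z^U)-1)_+\mid D_1,\dots,D_N],\qquad e_s=\mathrm E[\Psi_s+\sqrt{\Psi_s}\mid D_1,\dots,D_N].$$

Both depend only on $D_1,\dots,D_s$, and $G_s(\emptyset)\le e_s$ by (15). Given the sets, $(\mathbf Z^U)^{(s)}$ is independent of $R_{s-1}$ and is distributed as $\mathbf Z^{U\setminus D_s}$. So (16) gives

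$$G_s(U)\le(1-h)G_{s-1}(U)+\frac h{1-h}G_{s-1}(U\setminus D_s)+he_{s-1}.$$

Define $\gamma_{0j}=e^\lambda$ and

$$\gamma_{sj}=\Big(1-h+\frac h{1-h}I_{\{j\notin D_s\}}\Big)\gamma_{s-1,j}+e_{s-1}.$$

Since $h+h/(1-h)\le1$, induction on $s$ shows that $G_s(U)\le\sum_{j\in U}\gamma_{sj}$ for every nonempty $U$. Given $D_1,\dots,D_{s-1}$, the factor in parentheses has mean at most $1-h(\pi-h)/(1-h)\le\kappa$.

Put $\zeta=e^\lambda\kappa^N$, so that $\zeta\le\exp\{\lambda-Nh(\pi-2h)\}\le1$. Using (13) and $\kappa\ge3/4$,

$$\mathrm E\gamma_{Nj}\le\zeta+\sum_{s=0}^{N-1}\kappa^{N-1-s}\big(e^\lambda\kappa^s+e^{\lambda/2}\kappa^{s/2}\big)\le\zeta+\frac N\kappa(\zeta+\sqrt\zeta)\le4N\sqrt\zeta.$$

Taking $U=\{1,\dots,d\}$ and using (8) and (14), we obtain $\mathrm EV_N(\mathbf z^0)-\theta(f)\le4dN\sqrt\zeta/\lambda$. Replacing $f$ by $1-f$ replaces $V_N$ by $1-V_N$, which gives the opposite inequality. ∎

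### S3. Bias and concentration

**Lemma 3.** *Assume A0–A2, and let $O$ be a fixed, possibly empty, set of at most $cm/2$ subjects. Then $\widehat\theta=\widehat\theta_n^{\,O}(f)$ satisfies*

$$|\mathrm E\,\widehat\theta-\theta(f)|\le\frac1m,\qquad\mathrm E\exp\{v(\widehat\theta-\mathrm E\,\widehat\theta)\}\le\exp\Big(\frac{64v^2}{\alpha m}\Big)\quad\text{for all real }v.$$

*Proof.* Here $D_s=\emptyset$ if group $s$ meets $O$. Given the groups, the $X_{sj}$ with $j\in D_s$ are distinct entries of the data. Completing them with independent draws gives i.i.d. vectors $\mathbf X_s\sim K_0$ that are independent of the groups.

For each $j$, fix a set $I_j$ of exactly $m$ subjects with $a_{ij}=1$. Call step $s$ *depleted* if, for some $j$, the first $s-1$ groups contain more than $cm/2$ members of $I_j$. The number of members of $I_j$ in all the groups is binomial with mean $Nc$, and $cm/2\ge6Nc$ by A2. A binomial variable with mean $\mu$ exceeds $x\ge6\mu$ with probability at most $(e\mu/x)^x\le2^{-x}$. Hence some step is depleted with probability at most $d\,2^{-6Nc}\le1/(3m)$. Redefine $D_s=\{1,\dots,d\}$ at the depleted steps. This changes $\mathrm EV_N(\mathbf z^0)$ by at most $1/(3m)$.

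Given the first $s-1$ groups, each remaining subject enters group $s$ independently with probability $q/\{1-(s-1)q\}\in[q,2q]$. At a step that is not depleted, at least $(1-c)m$ members of $I_j\setminus O$ remain. The conditional probability that $j\in D_s$ is therefore at least

$$(1-e^{-c(1-c)})(1-2q\,\#O)\ge c\,(1-\tfrac32c)(1-c^2)\ge c(1-2c).$$

Lemma 2 applies with $\pi=c(1-2c)$. By (2), $Nh(\pi-2h)-\lambda=Nc^4/2\ge8\log(dm/c)$ and $N/\lambda\le8/(3c^3)$. The bound of that lemma is at most

$$\frac{32d}{3c^3}\Big(\frac c{dm}\Big)^4\le\frac2{3m}.$$

This proves the first claim.

For the second, return to the sets $D_s$ without the redefinition, and let $G=\lfloor1/(Nq)\rfloor\ge1/(2Nq)$. Assign the subjects independently to $GN$ disjoint groups, each with probability $q$, arranged in $G$ series of length $N$. Let $Q$ be the average of the $G$ resulting values of $V_N(\mathbf z^0)$. Each series has the distribution used in (4), so $\widehat\theta=\mathrm E^*Q$.

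Given the assignment, the data of the groups are independent. By Lemma 1, changing the data of one group changes $Q$ by at most $2\delta/G$. A function of independent variables with bounded differences $c_i$ has centered moment generating function at most $\exp(v^2\sum c_i^2/8)$ (McDiarmid 1989). Here, by (7),

$$\frac18\,GN\Big(\frac{2\delta}G\Big)^2\le\frac{(Nq\delta)^2}q\le\frac4{cm}=\frac{64}{\alpha m}.$$

Jensen's inequality for $\mathrm E^*$ completes the proof. ∎

### S4. Proofs for Secs. 3 and 4

*Proof of Theorem 1.* Part (a) follows from Lemma 3 with $O=\emptyset$ and Chernoff's bound. For (b), let $O$ be the set of altered subjects. By Lemma 1, both estimators are within $(1+\alpha)k/m$ of $\widehat\theta_n^{\,O}(f)$, which is the same for the two samples. ∎

*Proof of Theorem 2.* Let $t_l=T_{l/m}(F_0)$ for $1\le l<m$. For any distribution function $F$, the distance $\sup_t|F(t)-F_0(t)|$ exceeds by at most $1/m$ the largest discrepancy at the points $t_l$ and at their left limits. Apply Lemma 3 and Chernoff's bound to the functions $I_{\{H\le t_l\}}$ and $I_{\{H<t_l\}}$. For fixed $O$ with $\#O\le\alpha m/32$, with probability at least $1-\xi$,

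$$\sup_t|\widehat F_n^O(t)-F_0(t)|\le\frac2m+16\sqrt{\frac{\log(4m/\xi)}{\alpha m}}\le r(\xi).$$

Part (a) follows from the case $O=\emptyset$ and Theorem 1(b). Part (b) follows from Lemma 1 applied to the contaminated sample. ∎

*Proof of Corollary 1.* The function $\overline F_n$ is nondecreasing and right continuous. It lies between $\widehat F_n$ and $\widetilde F_n$, and within $2r$ of $\widehat F_n$.

Choose at random, independently for each component, an ordered list of $m$ distinct subjects in which it is observed. Matching the lists gives $m$ independent pseudo-responses, and $\widetilde F_n$ is the average of their empirical distribution over the lists. This argument of Hoeffding (1963) gives $\mathrm P(|\widetilde F_n(t)-F_0(t)|>x)\le2e^{-2mx^2}$, and likewise for left limits. With the grid of the previous proof, $\widetilde F_n$ and $\widehat F_n$ are both uniformly within $r$ of $F_0$ with probability at least $1-2/m$. On that event $\overline F_n=\widetilde F_n$. ∎

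*Proof of Theorem 3.* Choose $M$ larger than $|H(\mathbf z)|$ for the finitely many $\mathbf z$ whose coordinates come from $\mathbf z^0$ or from the original sample. If $O$ is the set of altered subjects, then $\widehat F_n^O(-M)=0$ and $\widehat F_n^O(M)=1$. Lemma 1 gives the inequality. If $(1+\alpha)k/m<\min(p,1-p)$, it follows that $|T_p(\widehat F_n^*)|\le M$. ∎

*Proof of Theorem 4.* For (a) and (b), let $u_1$ be Bernoulli with mean $\vartheta$, and let the other components be zero. The data are $m$ Bernoulli variables, and the problem is to estimate $\vartheta=1-F_0(0)$. We may assume that the estimator $\widehat\vartheta$ takes values in $[0,1]$. Let $\omega$ be its maximum over the binary samples with at most $k$ ones. When $\vartheta=0$, contaminating a fixed set of at most $k$ subjects produces the error $\omega$.

(a) Take $\vartheta=k/(4m)$. The clean sample has at most $k$ ones with probability at least $3/4$. So either $\omega\ge\vartheta/2$, or the mean error at $\vartheta$ is at least $3\vartheta/8$. The term $m^{-1/2}$ is the classical minimax order for a Bernoulli mean.

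(b) Take $\vartheta=k/m-\sqrt{(\log m)/m}$, which we may assume positive. By Hoeffding's inequality, there are more than $k$ ones with probability at most $m^{-2}$. Hence $\vartheta-r_0\le\mathrm E\widehat\vartheta\le\omega+m^{-2}$, which gives the claim.

(c) Add $b$ to $\lceil m/2\rceil$ values of the first component, or subtract $b$ from the other values of that component. The two resulting estimates differ by $b$, which is arbitrary.

(d) We use the standard example for the integrality gap of set cover (see Vazirani 2001). Divide the subjects equally among the types $\mathbf v\in\mathbb F_2^\ell$, and index the components by the nonzero $\mathbf w\in\mathbb F_2^\ell$. Type $\mathbf v$ reveals component $\mathbf w$ when $\mathbf v^{\mathrm t}\mathbf w=1$.

The types of the subjects used in a pseudo-response must span $\mathbb F_2^\ell$, since otherwise some $\mathbf w\neq\mathbf 0$ is orthogonal to all of them. Thus at least $\ell$ subjects are used. A uniformly chosen set of $k$ subjects misses them with probability at most $(1-k/n)^\ell$. For $k=\lceil n/\ell\rceil$, some set therefore meets pseudo-responses of total weight at least $1-e^{-1}>1/2$. Sending its values to $+\infty$ breaks down the median.

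For $\widetilde F_n$, alter the $k=2m/(d+1)$ subjects of one nonzero type. They reveal $(d+1)/2$ components, so the unspoiled mass is $(1-k/m)^{(d+1)/2}\le e^{-1}$. ∎

### S5. Proofs for Sec. 5

*Proof of Theorem 5.* (a) By continuity, the residuals of the subjects outside $O$ stay bounded. So do the values $H_{\widehat{\boldsymbol\beta}}(\mathbf x_i,\mathbf z)$, for $i\notin O$ and $\mathbf z$ built from these residuals and $\mathbf z^0$. Take $M$ larger than all their absolute values.

A complete subject outside $O$ contributes nothing to either tail. Apply Lemma 1 to the $s$ subjects of $O$ that have residuals. It shows that an incomplete subject outside $O$ contributes at most $(1+\alpha)s/(mn)$ to each tail. A subject in $O$ contributes at most $1/n$. Summing gives (6).

(b) Fix a product distribution $K$, and let $\rho$ be the corresponding expectation in the definition of $\rho(\mathbf b)$. The conditional law of $\mathbf r(\mathbf b)$ given $(\mathbf x,\mathbf a)$ depends only on $\mathbf x$. By maximal coupling, independently across subjects, there are vectors $\mathbf r_i'\sim K$ independent of $(\mathbf x_i,\mathbf a_i)$ with $\mathrm P(\mathbf r_i'\ne\mathbf r_i(\mathbf b))=\rho$. The distribution function $F'$ of $H_{\mathbf b}(\mathbf x_i,\mathbf r_i')$ is within $\rho$ of $F_0$.

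By Theorem 1(b), whose proof uses only A2, altering one subject changes $\widehat F_{n,\mathbf b}(t)$ by at most $1/n+4/m\le5/m$. Passing from the contaminated sample to the sample with residuals $\mathbf r_i'$ therefore changes it by at most $5(k+n\rho)/m$ in mean.

For the latter sample, condition on all the $(\mathbf x_i,\mathbf a_i)$. By Chernoff's bound and A2, assumption A1 fails with probability at most $de^{-m/4}\le1/m$. When it holds, Lemma 3 shows that each estimator in the sum over $i\notin\mathcal C$ has mean absolute error at most $1/m+12/\sqrt{\alpha m}$ about

$$p_i=K\{\mathbf z:H_{\mathbf b}(\mathbf x_i,\mathbf z)\le t\}.$$

The indicators with $i\in\mathcal C$ are independent with means $p_i$, and contribute an error of at most $1/(2\sqrt n)$. Finally, $\mathrm E|n^{-1}\sum_ip_i-F'(t)|\le1/(2\sqrt n)$. Adding these bounds and taking the infimum over $K$ proves (b). ∎

*Proof of Theorem 6.* We use a truncated projection estimator, in the spirit of Lugosi and Mendelson (2021). Constants $C$ depend only on $\eta$ and $L$, and we may assume $d\le n$. For $\mathbf v=(\mathbf v_1,\dots,\mathbf v_d)$ of Euclidean norm at most one, put

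$$S_i(\mathbf v,\mathbf b)=\sum_ja_{ij}(\mathbf v_j^{\mathrm t}\mathbf x_i)(y_{ij}-\mathbf b_j^{\mathrm t}\mathbf x_i),\qquad S_i(\mathbf v)=S_i(\mathbf v,\boldsymbol\beta_0).$$

Let $\chi$ be truncation to $[-\tau,\tau]$, where $\tau=L^2\sqrt{2\log(1/\varepsilon)}+L^2+8L^4/\eta$. Define

$$\Lambda(\mathbf b)=\sup_{\mathbf v}\Big|\frac1n\sum_i\chi(S_i(\mathbf v,\mathbf b))\Big|.$$

Let $\widehat{\boldsymbol\beta}$ minimize, up to $1/n$, the version $\Lambda^*$ computed from the first contaminated sample. Since $|\Lambda^*-\Lambda|\le2\tau\varepsilon$,

$$\Lambda(\widehat{\boldsymbol\beta})\le\Lambda(\boldsymbol\beta_0)+4\tau\varepsilon+1/n. \tag{17}$$

The variable $S_i(\mathbf v)$ is centered and sub-Gaussian with variance proxy $L^4$. Hence $|\mathrm E\chi(S_i(\mathbf v))|\le C\varepsilon$ and $\mathrm E|S_i(\mathbf v)|\le L^2$. Moreover, $S_i(\mathbf v)$ is the inner product of $\mathbf v$ with a vector whose mean squared norm is at most $dL^4$. For $\varphi=\chi$ and $\varphi=|\cdot|$, symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) give

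$$\mathrm E\sup_{\mathbf v}\Big|\frac1n\sum_i\varphi(S_i(\mathbf v))-\mathrm E\varphi(S_1(\mathbf v))\Big|\le4L^2\sqrt{d/n}.$$

Thus $\mathrm E\Lambda(\boldsymbol\beta_0)\le C(\varepsilon+\sqrt{d/n})$.

By Markov's inequality, $\sup_{\mathbf v}n^{-1}\sum_i|S_i(\mathbf v)|\le2L^2$ outside an event of probability at most $C\sqrt{d/n}$. By Chebyshev's inequality in the Frobenius norm, all the matrices $n^{-1}\sum_ia_{ij}\mathbf x_i\mathbf x_i^{\mathrm t}$ have eigenvalues at least $\eta/2$ outside an event of probability at most $Cd/n$.

Suppose that neither event occurs and that $\widehat{\boldsymbol\beta}\ne\boldsymbol\beta_0$. Let $\mathbf v$ be the unit vector in the direction of $\boldsymbol\beta_0-\widehat{\boldsymbol\beta}$, and put

$$\omega=\min(1,\|\boldsymbol\beta_0-\widehat{\boldsymbol\beta}\|),\qquad\sigma_i=\sum_ja_{ij}(\mathbf v_j^{\mathrm t}\mathbf x_i)^2\in[0,L^2].$$

Then $S_i(\mathbf v,\widehat{\boldsymbol\beta})\ge S_i(\mathbf v)+\omega\sigma_i$, and so

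$$\Lambda(\widehat{\boldsymbol\beta})+\Lambda(\boldsymbol\beta_0)\ge\frac\omega n\sum_i\sigma_iI_{\{|S_i(\mathbf v)|\le\tau-L^2\}}\ge\omega\Big(\frac\eta2-\frac{2L^4}{\tau-L^2}\Big)\ge\frac{\omega\eta}4.$$

Together with (17), this gives $\mathrm E\,\omega\le C(\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt{d/n})$.

A shift of size $z$ changes the square root of the density of $u_j$ by at most $L|z|/2$ in $L^2$. Squared Hellinger distances are subadditive over products, and the Hellinger distance bounds $d_{TV}$. Taking $K=K_0$ gives $\rho(\mathbf b)\le\min(1,L^2\|\mathbf b-\boldsymbol\beta_0\|/2)$. Hence $\rho(\widehat{\boldsymbol\beta})\le C\omega$, and Theorem 5(b), applied conditionally on $\widehat{\boldsymbol\beta}$, completes the proof. ∎
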